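# Relayed Punishment: Banning Retaliatory Algorithms Does Not Stop Collusion Among Three or More Firms

Claude

*Autonomous unpublished manuscript*

## Abstract

One proposed remedy for algorithmic collusion is to penalize or prohibit algorithms that answer a rival's price cut with a cut. We ask whether firms that all obey such a ban must compete. Our auditor may run any $m$ of the $n$ algorithms together and script the other prices. Lowering the script must never lower any algorithm's price, at any lag or after any history. The answer depends on how many firms the audit leaves out. If one is left out, the ban rules out supra-competitive prices in logit Bertrand competition and similar games. If two are left out, the full folk theorem survives in every game where firms benefit from their rivals' restraint, but not in all games. If three or more are left out, it survives in every finite game. Testing algorithms one at a time therefore certifies competition in a duopoly and fails in a triopoly. The equilibria are subgame perfect and need no side channel, shared secret or public randomization.

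## 1 Introduction

One allegation in the Federal Trade Commission's 2023 complaint against Amazon concerns an algorithm that copies competitors' price cuts, so that discounting stops paying. Rules of this kind are an attractive regulatory target because they can be found by experiment: feed an algorithm a lower rival price and see whether its own price falls. Harrington [10] proposed basing liability on testable properties of pricing algorithms. Sivachandran and Paleja [18] bring a related idea into learning. Their method, CURB, charges an agent for the total variation (TV) distance between its responses to an opponent's cooperation and defection.

Two details of CURB's implementation suggest our question. With more than two agents, the charge is computed one pair at a time. A direction filter also discards any response in which the agent prices *higher* after a cut. Both choices seem harmless, since a firm that rewards cuts appears unable to deter them. But can several such firms deter cuts together?

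They can. When firm 1 cuts, firm 2 raises its price. Firm 3 answers firm 2's *rise* with a cut. Each reaction has the permitted sign, and firm 1 is punished. The difficulty is to make this credible. Raising the price is costly, so failing to raise it must be punished too, and that failure is itself a cut. The sign restriction must also hold after arbitrary deviations by several firms.

We make three contributions. **1)** We show that auditing all $n-1$ rivals of each firm together certifies competition (Proposition 1). **2)** We give a finite-state strict equilibrium that sustains collusion and passes every smaller audit (Proposition 3). **3)** We prove a folk theorem under the ban, and determine the exact audit sizes at which it holds for all market games and for all games (Theorem 1).

## 2 Related Work

**Evidence of retaliation.** Calvano et al. [6] identify learned collusion by forcing a cut and observing a price war. Epivent and Lambin [7] and Lopes de Moraes and De Losso [12] find that forced price rises also start wars, and question whether the pattern establishes a cartel. We show that retaliation against cuts, by any one algorithm, is not necessary for a cartel. The reaction to rises that they document is the second step of our mechanism.

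**Audits and their limits.** Eschenbaum and Meylahn [8] audit by querying frozen policies, and Hartline et al. [11] audit regret. Xu et al. [19] construct collusion that price-level audits miss. Closest in aim, Arunachaleswaran et al. [3] obtain high duopoly prices from a no-regret leader and an optimizing follower. Their notion of a threat-free algorithm does not restrict the sign of its reactions, and they do not prove a subgame-perfect folk theorem.

**Positioning of this work.** We recover the payoff set of Fudenberg and Maskin [9] using only strategies that are nonincreasing in past actions. Folk theorems are known under other restrictions, such as bounded recall [14], and Lu and Wright [13] study price matching, which has the opposite sign. We know of no earlier folk theorem under our restriction.

Several tools are borrowed. We control promised payoffs [2] by an approachability argument [5]. Our checksum adapts an idea behind Berger codes [4] and Markov's theorem on circuits with few negations [15]: distinct vectors with equal sums are incomparable. Proposition 2 resembles the three-party obstruction in Byzantine agreement [17].

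## 3 Preliminaries

The stage game has firms $N=\{1,\dots,n\}$, with $n\ge2$, action sets $A_i=\{0,\dots,K_i\}$, with $K_i\ge1$, and payoffs $r_i$. A higher action is less aggressive: a higher price or a lower quantity. Profiles are ordered coordinatewise, with bottom $0$ and top $\bar a=(K_1,\dots,K_n)$.

The game is repeated with observed actions and payoffs $(1-\delta)\sum_t\delta^{t-1}r_i(a^t)$. A strategy assigns a mixed action $\sigma_i(h)$ to each history $h$. Let $\underline v_j$ be firm $j$'s minmax payoff against independently mixing rivals, and put

$$V^*=\{v\in\operatorname{int}\operatorname{conv} r(A): v_j>\underline v_j\text{ for all }j\}.$$

**Definition 1 (Market game).** A game is a *market game* if each $r_i$ is nondecreasing in $a_{-i}$. It has *single crossing* if, for $c<a_i$ and $x_{-i}\le y_{-i}$,

$$r_i(a_i,x_{-i})\ge r_i(c,x_{-i})\ \Longrightarrow\ r_i(a_i,y_{-i})\ge r_i(c,y_{-i}).$$

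Cournot competition, the prisoner's dilemma and Bertrand competition with prices above cost are market games. Logit Bertrand competition also has single crossing [16]. In a market game, the profile $0_{-j}$ minmaxes firm $j$.

### 3.1 Audits for Retaliation

To compare randomized strategies, give firm $i$ an independent uniform seed in each period. Its *output* $o_i^t$ is the corresponding quantile of its mixed action.

**Definition 2 (Audit).** An audit of order $m$ specifies sets $C_t\subseteq N$ of *live* firms, with $|C_t|\le m$, and a *script* $x=(x_i^t)_{i\notin C_t}$. In period $t$, the recorded action of firm $i$ is $o_i^t$ if $i\in C_t$, and $x_i^t$ otherwise. Every strategy is fed the recorded history.

**Definition 3 (Accommodation).** A profile is *$m$-accommodating* if, for any two audits of order $m$ with the same live sets and seeds,

$$x'\le x\ \Longrightarrow\ o_i'^{\,t}\ge o_i^t\quad\text{for all }i,t.$$

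Order $0$ says that every strategy is nonincreasing in the entire history. Order $1$ includes the usual black-box test: start one algorithm from any history, run it against two ordered paths of rival prices, and compare its responses. Constant play passes audits of every order.

**Observation 1.** Compare two histories that differ only in that firm $i$'s last action is lower in the second. Under a $0$-accommodating profile, firm $j$'s mean action is weakly higher at the second. A direction-filtered TV penalty evaluated on such comparisons is therefore zero, whatever its strength.

## 4 Detecting Punishment via Joint Audits

We first establish what large audits achieve.

**Proposition 1 (Auditing all rivals certifies competition).** Let $\sigma$ be an $(n-1)$-accommodating Nash equilibrium of a repeated market game. At every history $h$ of positive probability,

$$r_i(a_i,\sigma_{-i}(h))\ge r_i(c,\sigma_{-i}(h))\quad\text{for all }a_i\in\operatorname{supp}\sigma_i(h),\ c<a_i.\tag{1}$$

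Under single crossing, play almost surely never exceeds the greatest pure Nash equilibrium of the stage game.

*Proof sketch.* A firm can take a profitable cut and leave its later actions unchanged. Its rivals' later actions can then only rise. Appendix A.1 has the full proof.

Leaving out two firms still restricts some games.

**Proposition 2 (An obstruction at order $n-2$).** For every $n\ge3$, there are a game and a payoff $v\in V^*$ that no $(n-2)$-accommodating Nash equilibrium attains, for any $\delta$.

*Proof sketch.* Firm 1 is tempted downward and is hurt by a low action of firm 3. Firm 2 is tempted upward and is hurt by a high one. Accommodation prevents firm 3 from delivering both punishments. Appendix A.2 has the full proof.

## 5 Sustaining Collusion via Relayed Punishment

In both constructions below, firms announce a bit $y$ by playing their top actions exactly when $y=1$. Let $\tau(a)=|\{i:a_i=K_i\}|$. The firms react to $\tau(a)-my$. Subtracting $my$ prevents an audited group from being triggered by its own announcement. Throughout, primes denote the run with the lower script.

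**Lemma 1.** Consider one period of two audits as in Definition 3. If the bits to be announced satisfy $y'\ge y$, then $\tau(a')-my'\le\tau(a)-my$.

*Proof.* The quantity $\tau(a)-my$ is the number of scripted top actions minus $(m-|C_t|)y$. ∎

### 5.1 The Relay Code

Let $n\ge3$ and let $a^N$ be a strict pure Nash equilibrium. Fix a target $a^*$ such that, for every $i$:

- $a_i^N\le a_i^*<K_i$ and $r_i(a^*)>r_i(a^N)$;
- unilaterally raising its action from $a^*$ strictly lowers firm $i$'s payoff.

A state is a pair $(\ell,b)$. Here $\ell\in\{0,\dots,T\}$ counts the remaining periods of a price war, and $b\in\{0,1\}$ records a pending alarm. Play starts at $(0,0)$. The prescribed profile is

$$a^*\text{ at }(0,0),\qquad \bar a\text{ at }(0,1),\qquad a^N\text{ if }\ell>0.$$

Set $y=1$ at the alarm state $(0,1)$ and $y=0$ elsewhere. After observing $a$, compute $f=\tau(a)-(n-2)y$ and update:

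- $\ell^+=T$ if $f\ge1$, and $\ell^+=\max(\ell-1,0)$ otherwise.
- $b^+=0$ if $f\ge2$. Otherwise $b^+=1$ exactly when $b=1$, or when $\ell=0$ and some $a_i<a_i^*$.

A cut thus causes an alarm, and the alarm causes a war. If a firm fails to join the alarm, the war happens anyway and the alarm is repeated afterwards. Restarting a punishment in this way follows Abreu [1].

Write $u_i=r_i(a^*)-r_i(a^N)$ and $d_i=r_i(\bar a)-r_i(a^N)$. Let $g_i\ge0$ be firm $i$'s largest one-period gain from best responding at $a^*$ or at $\bar a$.

**Proposition 3 (Relay code).** The relay code is $(n-2)$-accommodating. Every one-shot deviation is strictly unprofitable if, for all $i$,

$$d_i+\frac{\delta^{T+1}u_i}{1-\delta}\ge0,\qquad \delta^{T+1}\Big(u_i\sum_{s=0}^T\delta^s-d_i\Big)>g_i.\tag{2}$$

If $(T+1)u_i>d_i+g_i$ for all $i$, then (2) holds for all $\delta$ near $1$.

The proof is in Appendix A.3.

### 5.2 The Checksum Code

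A folk theorem needs play that depends on the past in non-monotone ways. Our device is to have the firms announce a weighted sum of the recent history. Among records with the same sum, monotonicity imposes no constraint. If the announcement is too small, everyone plays the top action, and if it is too large, the bottom action.

**Parameters.** Set $\theta=2$ if $m\le n-3$. Set $\theta=1$ if $m=n-2$, in which case we require a market game. In both cases $\theta+m\le n-1$.

Rescale payoffs into $[0,1]$ and fix $v\in V^*$. Choose $\eta\in(0,1]$ so that $v_j\ge\underline v_j+\eta$ for all $j$ and the closed Euclidean $\eta$-ball around $v$ is feasible. With $\kappa=\sum_iK_i$, choose positive integers $L,B$ such that

$$\eta B/2\ge2\sqrt n\,L+1,\qquad(\kappa(L+B)+1)(L+3)\le2^L.\tag{3}$$

Taking $B$ linear in $L$, with $L$ large, achieves both. Put

$$P=L+B,\qquad W=\kappa P+1,\qquad E=2\sqrt n\,P,\qquad M=64E^3,$$

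and let $\delta$ satisfy

$$(1/\delta-1)(2M+\sqrt n)\le\eta/2.\tag{4}$$

For $z\in\mathbb R^n$, fix a profile $\alpha(z)$ as follows. If some $z_j\le-M+2E$, the rivals of the first such $j$ minmax it while $j$ plays $0$. At most one such $j$ exists when $\|z\|\le M$. Otherwise $\alpha(z)$ is a pure profile maximizing $\langle z,r(a)\rangle$.

**Play.** Time is divided into cycles of $P$ periods. A cycle starts in a state $(z,D)$ with $z\in\mathbb R^n$ and $D\in\{0,\dots,2^L-1\}$. The initial state is $(0,0)$.

1. *Check phase.* Set $R=D$. In period $s=1,\dots,L$, put $y_s=\mathbb 1[R\ge2^{L-s}]$ and prescribe $y_s\bar a$. After observing $a^s$, set
$$e_s=\mathbb 1[\tau(a^s)-my_s\ge\theta],\qquad R\leftarrow R-2^{L-s}e_s.$$
Call the period *corrupt* if $e_s\ne y_s$.
2. *Main phase.* Let $\mu=\operatorname{sign}R$. For $B$ periods, prescribe $\bar a$ if $\mu=1$, $\alpha(z)$ if $\mu=0$, and $0$ if $\mu=-1$.
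3. *Next checksum.* Set
$$D^+=W\Big(1+\mu+\sum_{s=1}^Ly_s\Big)+\sum_{s=1}^P\sum_i(K_i-a_i^s).\tag{5}$$
By (3), $0\le D^+<2^L$.

**Promised payoffs.** During the cycle the firms update a vector $w$, starting from $w=z$. Suppose $\alpha$ is prescribed in period $s$ and $a$ is played. Let $J=\{j:a_j\notin\operatorname{supp}\alpha_j\}$ be the set of visible deviators, and put

$$\tilde w_i=\big(w_i+v_i-r_i(a_i,\alpha_{-i})\big)/\delta.$$

With $\mathbf 1_j$ the $j$th unit vector, update

$$w\leftarrow\begin{cases}\tilde w&J=\emptyset,\\ \min(\tilde w_j,0)\,\mathbf 1_j&J=\{j\},\text{ period not corrupt},\\ -(M+2s)\,\mathbf 1_j&J=\{j\},\text{ period corrupt},\\ 0&|J|\ge2.\end{cases}\tag{6}$$

Let $z^+$ be the final value of $w$. The next cycle starts at $(z^+,D^+)$.

**Proposition 4 (Accommodation).** The checksum code is $m$-accommodating.

*Proof sketch.* At the start of each cycle, either the two runs are in the same state or $D'>D$. In the second case they cannot both reach $\mu=0$. In the main phase, the lower script then yields the top profile, or the higher script yields the bottom one. Appendix A.4 has the full proof.

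**Proposition 5 (Equilibrium).** The checksum code is subgame perfect and has payoff $v$.

*Proof sketch.* The choice of $\alpha(z)$ keeps $w$ bounded along every history. Continuation payoffs then equal $v+(1-\delta)w$, and (6) removes the gain from every deviation. Appendix A.5 has the full proof.

### 5.3 Theoretical Guarantees

Say that the *folk theorem holds at order $m$* in a game if each $v\in V^*$ is, for all $\delta$ sufficiently near $1$, the payoff of an $m$-accommodating subgame-perfect equilibrium.

**Theorem 1 (Main Theorem).** Let $0\le m\le n-1$.

1. If $m\le n-3$, the folk theorem holds at order $m$ in every finite game.
2. If $m=n-2$, it holds in every market game. For each $n\ge3$, it fails in some other game.
3. If $m=n-1$, then in a market game with single crossing, no $m$-accommodating Nash equilibrium plays above the greatest pure stage equilibrium, for any $\delta$.

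*Proof.* Condition (4) holds for all $\delta$ near $1$, so Propositions 4 and 5 give part 1 and the first claim of part 2. Propositions 2 and 1 give the rest. ∎

**Corollary 1 (Testing one algorithm at a time).** Audits of order $1$ rule out supra-competitive equilibrium prices in a logit Bertrand duopoly. For patient firms, they exclude no payoff of $V^*$ in any three-firm market game, or in any game with at least four players.

## 6 A Worked Example

Take the Cournot specification of [18] with three firms. Inverse demand is $200-Q$, the discount factor is $0.95$, and we use 15 equally spaced quantities from $50$ (action 0) to $100/3$ (action 14). Let the target be action 13, a quantity of about $34.5$.

Then $d_i=g_i=2500/3$ and $u_i=\frac{195}{196}d_i$. With $T=2$, condition (2) reduces to

$$0.95^3\big(\tfrac{195}{196}\cdot2.8525-1\big)\approx1.58>1.$$

A six-state relay code therefore captures $195/196$ of the gap between Nash and monopoly profit.

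The table shows firm 2's quantity when firm 1 is forced to produce $50$ in period 1. Firms that are not live are otherwise held at the target.

| Live firms after the defection | $t=1$ | $t=2$ | $t=3$ | $t=4$ | $t=5$ |
|---|---|---|---|---|---|
| Firm 2 | 34.5 | 33.3 | 33.3 | 33.3 | 33.3 |
| Firms 2 and 3 | 34.5 | 33.3 | 50 | 50 | 33.3 |
| All three | 34.5 | 33.3 | 50 | 50 | 34.5 |

Tested alone, firm 2 cedes market share to the defector forever. Tested with firm 3, it starts a war.

## 7 Discussion & Conclusion

A forced-defection test in a duopoly runs one algorithm, and also runs all of the defector's rivals. With more firms these are different tests, and only the second keeps its guarantee. An authority that relies on the direction of reactions must therefore run all of a firm's rivals together. Audits based on payoffs, such as [11], are not affected by our results.

**Limitations.** We construct equilibria and do not claim that learning finds them. The relay code has finitely many states, while the checksum code uses calendar time and a real-valued state. Whether Theorem 1 extends to bounded recall is open, as is the exact payoff set for general games at order $n-2$. Our audits are interventions. We do not claim that CURB's rolling-window estimate vanishes under exploration, or that its unfiltered TV distance vanishes.

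**Conclusion.** Algorithms that individually never retaliate can jointly enforce a cartel. In market games, a ban on retaliation leaves the whole folk theorem intact unless it is imposed on all $n-1$ rivals at once.

## A Proofs

### A.1 Proof of Proposition 1

We may treat past seeds as known to firm $i$. After each period it can draw, for each rival, a uniform number from the interval of seeds that yield that rival's observed action. These draws have the same joint law with play as the true seeds.

Suppose (1) fails at $h,a_i,c$. Let firm $i$ play $c$ when $h$ is reached and its output is $a_i$. Afterwards, let it play what it would have played in the undisturbed run with the same seeds.

For fixed seeds, the two plays are runs of an audit with live set $N\setminus\{i\}$, and the deviation lowers one script entry. The rivals' later actions are therefore weakly higher, and so are firm $i$'s later payoffs. Its expected payoff in the period of the cut is strictly higher. This contradicts equilibrium and proves (1).

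Now assume single crossing. The largest-best-reply map $\beta$ is then nondecreasing. Let $\hat a_i$ be the highest action that firm $i$ ever plays with positive probability.

Suppose $c=\beta_i(\hat a_{-i})<\hat a_i$. Then $c$ is strictly better than $\hat a_i$ against $\hat a_{-i}$. By single crossing it is strictly better against every lower profile, which contradicts (1). Hence $\hat a\le\beta(\hat a)$, and iterating $\beta$ reaches a pure equilibrium above $\hat a$. Iterating $\beta$ from $\bar a$ gives the greatest pure equilibrium, which therefore also lies above $\hat a$. ∎

### A.2 Proof of Proposition 2

Let $A_i=\{0,1\}$ and

$$r_1=a_3-a_1,\qquad r_2=a_2-a_3,\qquad r_3=a_1,\qquad r_k=a_1-a_k\quad(k\ge4).$$

All minmax payoffs are $0$, and $r$ is an invertible linear map. The interior point $(\frac14,\frac34,\frac12,\frac18,\dots,\frac18)$ of the cube therefore gives

$$v=(\tfrac14,\tfrac14,\tfrac14,\tfrac18,\dots,\tfrac18)\in V^*.$$

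Fix an $(n-2)$-accommodating profile and the seeds. Let $X$ be the play when firm 1 deviates to always playing $0$. Let $Y$ be the play when firm 2 instead deviates to always playing $1$. Then $X_1^t\le Y_1^t$ and $X_2^t\le Y_2^t$ for all $t$.

Both plays are runs of an audit with live set $\{3,\dots,n\}$, so $X_3^t\ge Y_3^t$. The two deviators' stage payoffs thus sum to $X_3^t+1-Y_3^t\ge1$. In an equilibrium, the payoffs of firms 1 and 2 must therefore sum to at least $1$, whereas $v_1+v_2=\frac12$. ∎

### A.3 Proof of Proposition 3

*Accommodation.* We show by induction that $\ell'\le\ell$ and $b'\ge b$. These inequalities order the outputs as required, since $a^N\le a^*\le\bar a$. They also give $y'\ge y$, so $f'\le f$ by Lemma 1.

If $f\ge1$, then $\ell^+=T$ is maximal. Otherwise both counters count down. In either case $\ell'^+\le\ell^+$.

Suppose $b^+=1$. Then $f'\le f\le1$. If $b=1$, then $b'=1$, and so $b'^+=1$. Otherwise $\ell=0$ and some $a_i<a_i^*$. That firm is scripted, because live firms play at least their target when $\ell=0$. Hence $\ell'=0$ and $a_i'<a_i^*$, and again $b'^+=1$.

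*Incentives.* Fix $i$ and measure unnormalized discounted payoffs net of $r_i(a^N)$. State $(\ell,b)$ has value $\delta^\ell V_b$, where

$$V_0=\frac{u_i}{1-\delta},\qquad V_1=d_i+\delta^{T+1}V_0.$$

Condition (2) says that $V_1\ge0$ and $\delta^{T+1}(V_0-V_1)>g_i$. There are four kinds of one-shot deviation.

- A cut at $(0,0)$ gains at most $g_i$ and costs $\delta(V_0-V_1)$.
- A rise at $(0,0)$ loses immediately and leads to $(0,0)$ or $(T,0)$.
- A deviation at $(0,1)$ changes $f$ from $2$ to $1$, and the next state from $(T,0)$ to $(T,1)$. It gains at most $g_i$ and costs $\delta^{T+1}(V_0-V_1)$.
- A deviation during a war loses immediately, leaves $b$ unchanged, and cannot shorten the war.

Each is strictly unprofitable. Letting $\delta\to1$ in (2) gives the last claim. ∎

### A.4 Proof of Proposition 4

**Lemma 2.** (a) If no period of a cycle is corrupt, then $\mu=0$. (b) A corrupt period has $J\ne\emptyset$. If it has $|J|=1$, then $\theta=1$ and $\mu=-1$.

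*Proof.* Without corruption, the check phase subtracts the binary expansion of $D$, which proves (a).

If $y_s=1$ and $e_s=0$, then $\tau(a^s)<\theta+m\le n-1$, so $|J|\ge2$. If $y_s=0$ and $e_s=1$, then $|J|\ge\tau(a^s)\ge\theta$. In this second case $R$ becomes negative, and it never increases. This proves (b). ∎

We prove by induction that, at the start of each cycle,

$$D'>D\quad\text{or}\quad(z',D')=(z,D).\tag{7}$$

This holds initially. Assume it for the current cycle.

*The outputs are ordered.* Whenever $R'\ge R$, we have $y_s'\ge y_s$, and Lemma 1 gives $e_s'\le e_s$. Thus $R'-R$ starts at $D'-D\ge0$ and never decreases. The check-phase outputs are therefore ordered, and $\mu'\ge\mu$.

If $\mu'=\mu=0$, then $D'=D$, so $z'=z$ by (7). The main-phase outputs then coincide, because the seeds do. In every other case $\mu'=1$ or $\mu=-1$, and the outputs are again ordered.

*Condition (7) is preserved.* If $(y',\mu')\ne(y,\mu)$, then (5) gives $D'^+-D^+\ge W-\kappa P>0$.

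Otherwise the outputs coincide throughout the cycle, so $a'^s\le a^s$ for all $s$. If any recorded action differs, (5) again gives $D'^+>D^+$.

It remains to treat the case where $y$, $\mu$ and all recorded actions agree. Then $D'^+=D^+$, and we need $z'^+=z^+$.

- If $\mu=0$, the runs started with the same $z$ and made the same updates.
- If $\mu\ne0$, the prescriptions agree throughout. By Lemma 2 the runs share a corrupt period, with the same nonempty $J$. There (6) resets $w$ to the same vector in both runs, and all later updates agree. ∎

### A.5 Proof of Proposition 5

**Lemma 3.** If $\|z\|\le M$, then, whatever is played, $\|w\|\le2M$ throughout the cycle and $\|z^+\|\le M$. Moreover, in period $s$ we have $\tilde w_j\ge-M-2s$ for every $j$.

*Proof.* **Step 1: one period.** Put $\rho_i=r_i(a_i,\alpha_{-i})$. While $\|w\|\le2M$, condition (4) gives

$$\tilde w=w+v-\rho+\xi,\qquad\|\xi\|\le\eta/2.\tag{8}$$

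In particular $|\tilde w_i-w_i|\le2$. By induction using (6), after $s$ periods

$$\|w\|\le M+2\sqrt n\,s\le2M,\qquad w_j\ge-M-2s.$$

The bound on $\tilde w_j$ follows. Note also that the updated $w_j$ is at least $\min(\tilde w_j,0)$, unless the period is corrupt with $J=\{j\}$.

**Step 2: $z_j^+\ge-M+1$ for every $j$.** Suppose first that the main-phase prescription minmaxes $j$. By (8), each main period has $\tilde w_j\ge w_j+\eta/2$, whatever is played. By (3),

$$z_j^+\ge\min(-M-2L+\eta B/2,\,0)\ge-M+1.$$

Suppose instead that it does not minmax $j$. Then no corrupt period has $J=\{j\}$. Such a period would force $\theta=1$ and $\mu=-1$ by Lemma 2, and the bottom profile of a market game minmaxes $j$. So $\min(w_j,0)$ falls by at most $2$ per period.

If some period is corrupt, it sets $w_j=0$, and $z_j^+\ge-2P\ge-M+1$. If none is, then $\mu=0$. Since $\alpha(z)$ does not minmax $j$, we have $z_j>-M+2E$, and so $z_j^+\ge-M+2E-2P\ge-M+1$.

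**Step 3: cycles in which some period has $J\ne\emptyset$.** After the last such period, $w$ is a nonpositive multiple of some $\mathbf 1_j$. It then moves a distance of at most $E$. Thus $\|z_{-j}^+\|\le E$, and $-M+1\le z_j^+\le E$ by Step 2. Hence

$$\|z^+\|^2\le(M-1)^2+E^2\le M^2.$$

**Step 4: all other cycles.** Here $\mu=0$ by Lemma 2, and $\Delta=z^+-z$ has norm at most $E$. If $\|z\|\le M/2$, we are done. Otherwise it suffices to prove $\langle z,\Delta\rangle\le-M/2$, since then $\|z^+\|^2\le M^2-M+E^2\le M^2$.

If some $z_j\le-M+2E$, then $\alpha(z)$ minmaxes $j$, so $\Delta_j\ge\eta B/2-2L\ge1$. Also $\|z_{-j}\|^2\le M^2-(M-2E)^2\le4ME$. Using $M=64E^3$,

$$\langle z,\Delta\rangle\le-(M-2E)+2E\sqrt{ME}=-\tfrac34M+2E\le-M/2.$$

Otherwise $\alpha(z)$ is a pure profile $p$ with $\langle z,r(p)-v\rangle\ge\eta\|z\|$, because the $\eta$-ball around $v$ is feasible. Each main period has $\rho=r(p)$. By (8) and (3),

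$$\langle z,\Delta\rangle\le\big(2\sqrt n\,L-\eta B/2\big)\|z\|\le-\|z\|\le-M/2.\qquad∎$$

To finish the proof of Proposition 5, define $U_i(h)=v_i+(1-\delta)w_i(h)$. By Lemma 3 it is bounded over all histories. For every action $a_i$, the definition of $\tilde w_i$ gives

$$(1-\delta)\,r_i(a_i,\alpha_{-i})+\delta\big(v_i+(1-\delta)\tilde w_i\big)=U_i(h).\tag{9}$$

If the rivals follow the code, then $J\subseteq\{i\}$. By (6) and the last claim of Lemma 3, the updated $w_i$ is at most $\tilde w_i$. It equals $\tilde w_i$ when $a_i\in\operatorname{supp}\alpha_i$.

Iterating (9) and using boundedness, every strategy of firm $i$ earns at most $U_i(h)$ from $h$, and following the code earns exactly $U_i(h)$. The code is therefore subgame perfect. Since $w=0$ initially, its payoff is $v$. ∎
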